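\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Online Identification of Well-Conditioned Gaussian Switched ARX Systems in Time Nearly Linear in the Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online identification of Switched AutoRegressive eXogenous (SARX) systems of high order $n$, with a fixed number $m$ of subsystems and hidden switching. Algebraic methods converge globally but work in dimension of order $n^m$. Two-step methods, which assign each sample to a candidate and update that candidate, are cheap but can fail badly. For every large even $m$, we give a noise-free example with independent Gaussian regressors on which minimum-residual assignment with Kaczmarz updates, started at random, approaches no subsystem for $e^{\Omega(n)}$ steps.

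We then replace assignment by signed, oscillating weights. Suppose that the input and noise are white Gaussian, the regressors are well conditioned, the system forgets its state in $O(n)$ steps, and the subsystems are bounded and separated. The switching sequence may be arbitrary, provided that it is independent of the input and noise and gives each subsystem a constant share of each dyadic epoch. Without an initial guess or the exact noise variance, our algorithm finds all subsystems after $\widetilde O(n)$ samples and has error $\widetilde O(\sqrt{n/t})$ at every later time $t$. It stores $\widetilde O(n)$ numbers and uses $O(\log t)$ amortized operations per sample. The hidden constants are exponential in a polynomial of $m$ and of the conditioning, size and separation parameters.
\end{abstract}

\section{Introduction}

At each time, a SARX system obeys one of $m$ linear difference equations, each with $n$ coefficients. The observer sees the input and the output but is not told which equation is active. Online identification asks for all $m$ parameter vectors while the data arrive, using little storage and little work per sample.

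For a single well-conditioned ARX system, the data and storage needed grow about linearly with the order $n$. We ask whether this remains true under hidden switching, when no initial guess is available.

\subsection{Prior Work}

The algebraic method \cite{vidal03} removes the switching by multiplying the $m$ equations together. Its recursive version \cite{vidal08} converges globally on noise-free, persistently exciting data, and noise can be handled by correcting moments \cite{hojjatinia}. These methods estimate a polynomial with $\binom{n+m}{m}$ coefficients, so the number of subsystems enters the exponent of $n$.

Two-step methods \cite{bako,goudjil,du} keep one candidate per subsystem, assign each sample according to its residuals, and update the chosen candidate. Our starting point is the paper of Du, Ozay and Balzano \cite{du}. They observed that one subsystem can take over a candidate that has learned another, proposed a more cautious assignment rule with Kaczmarz updates, and gave a local analysis. Their simulations, with $n=3$ and $m=4$, perform well from random starts, and they leave global convergence open. Liu, Liu and Guo \cite{liu} prove global convergence of an online EM method for two subsystems, independent labels and asymptotically stationary regressors.

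More is known for mixed linear regression with independent samples. For standard Gaussian regressors, the dependence on $m$ has been reduced to subexponential \cite{cls}, to quasi-polynomial \cite{dk}, and, for density estimation and noise-free recovery, to polynomial \cite{cao}. Li and Liang \cite{liliang} allow one well-conditioned covariance per component and obtain nearly linear sample complexity in $n$ without noise. These results do not cover SARX data. There the covariance of a regressor depends on the whole switching history, so every sample can have a different unknown covariance.

\subsection{Contributions and Outline}

Our main result is Theorem \ref{thm:main}. For Gaussian SARX systems that satisfy the assumptions of Section \ref{sec:problem} and forget their state in $O(n)$ steps, it gives global convergence with samples, storage and total work nearly linear in $n$. No dwell time or probabilistic switching model is required. To our knowledge, this is the first global guarantee for SARX systems with such switching and any number of subsystems in which $m$ does not enter the exponent of $n$. The constants are large, and the result is about complexity rather than practical speed.

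Theorem \ref{thm:trap} explains why we leave the two-step framework. With many subsystems and independent Gaussian regressors, Kaczmarz updates on the newest sample can be trapped for exponentially long. This holds for minimum-residual assignment and for the rule of \cite{du}.

Our algorithm climbs the average cosine of the residual. The key fact is Lemma \ref{lem:landscape}: away from the true parameters, the mean of this function has a direction of positive curvature, however the covariances vary within their bounds.

Several ingredients come from earlier work. Fourier statistics of the residual were used in \cite{cls}, building on the descent method of \cite{liliang}. Excluding local optima through the trace of a Hessian is Earnshaw's argument, used for neural networks in \cite{prsz}. Our local steps adapt mean shift \cite{fh} and the product losses of \cite{vidal03,zjd}. The lower bound follows the order-parameter approach to online learning \cite{saad,bgj}. Failure from random starts is known for EM on Gaussian mixtures \cite{jin}.

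Section \ref{sec:problem} formulates the problem and Section \ref{sec:drawbacks} gives the negative results. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:theory} states its guarantees, and Section \ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{SARX System}

Let $\phi_t=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c})^\top\in\R^n$, where $n=n_a+n_c$. The system is
\begin{equation}
y_t=w_{z_t}^\top\phi_t+\eta_t,\qquad t\ge1,
\end{equation}
with input $u_t$, noise $\eta_t$, parameters $w_1,\dots,w_m\in\R^n$ and hidden discrete state $z_t\in[m]$. In state form, $\phi_{t+1}$ equals $A_{z_t}\phi_t$ plus a linear function of $(u_t,\eta_t)$, where $A_j$ is the companion matrix of subsystem $j$. We write $\Sigma_t=\E[\phi_t\phi_t^\top]$. Unless stated otherwise, norms are Euclidean for vectors and spectral for matrices.

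An \emph{epoch} is a time interval $(T,2T]$ with $T=2^kn$, $k\ge0$. It is divided into \emph{blocks} of $n$ consecutive times. We write $\Av_t$ for the average over the current epoch.

\subsection{Assumptions}

\begin{assum}\label{as:gauss}
The inputs are i.i.d.\ centered Gaussian, the noises are i.i.d.\ $\N(0,\sigma^2)$ with $\sigma\ge0$, and $\phi_1$ is centered Gaussian. These are mutually independent. The switching sequence is deterministic.
\end{assum}

\begin{assum}\label{as:cond}
There are $\kappa\ge1$ and an integer $\tau\ge n$ such that, for all $t$,
\[
I\preceq\Sigma_t\preceq\kappa I,\qquad \|A_{z_{t+\tau-1}}\cdots A_{z_t}\|\le\tfrac12 .
\]
\end{assum}

\begin{assum}\label{as:sep}
There are $0<\Delta\le1\le R$ such that $\sigma\le R$, $\|w_j\|\le R$, and $\|w_i-w_j\|\ge\Delta$ for $i\ne j$.
\end{assum}

\begin{assum}\label{as:visit}
There are $\pmin>0$ and $T_0$ such that, in every epoch of length $T\ge T_0$, each subsystem is active at least $\pmin T$ times.
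\end{assum}

A random switching sequence that is independent of the input, noise and initial state is covered by conditioning on it. The lower bound $I$ in Assumption \ref{as:cond} fixes the units. Assumption \ref{as:visit} allows a switch at every step, and also dwell times proportional to $t$.

\subsection{Goal}

The algorithm is given $m,n_a,n_c$, the bounds $\kappa,\tau,R,\Delta,\pmin$, and a failure probability $\delta\in(0,1/2]$. It is not given $\sigma$ or $T_0$. It must maintain estimates that converge to $w_1,\dots,w_m$ in some order.

In the analysis of our algorithm, a \emph{constant} is a positive number that depends only on $m,\kappa,R,\Delta,\pmin$ and whose logarithm is bounded in absolute value by a fixed polynomial in $m,\kappa,R,1/\Delta,\log(1/\pmin)$. The letter $C$ denotes constants that may change from line to line.

\section{Drawbacks of Existing Algorithms}\label{sec:drawbacks}

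A two-step Kaczmarz method keeps candidates $v_1,\dots,v_m$, chooses an index $i$, and sets
\begin{equation}\label{eq:kacz}
v_i\leftarrow v_i+(y_t-v_i^\top\phi_t)\,\phi_t/\|\phi_t\|^2 .
\end{equation}
The usual choice minimizes $\bar r_i=|y_t-v_i^\top\phi_t|/\|\phi_t\|$. The rule of \cite{du} minimizes
\begin{equation}\label{eq:robust}
\bar r_i\,\max\Big(1,\frac{\alpha\,\bar r_i}{2(\epsilon_i^u+\nu)}\Big)^{\beta},
\end{equation}
where $\epsilon^u_i\in[0,\infty]$ estimates the error of candidate $i$ and $\alpha,\beta,\nu>0$ are tuning parameters.

\begin{thm}[Exponentially Long Trap]\label{thm:trap}
Fix $b_0>2$. For every sufficiently large even $m$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let the parameters be the signed coordinate vectors $\pm e_1,\dots,\pm e_{m/2}$, and let there be no noise. Let the states $z_t$ be uniform on $[m]$, the regressors be $\N(0,I)$, and the initial candidates be $\N(0,b_0I/n)$, all independent. Run \eqref{eq:kacz} with minimum-residual assignment. Then, with probability at least $1-e^{-cn}$,
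\[
\|v_i-w_j\|>1\qquad\text{for all } i,j \text{ and all times } t\le e^{cn}.
\]
The same holds for the rule \eqref{eq:robust} with any fixed $\alpha,\beta,\nu>0$, however the $\epsilon_i^u$ are computed.
\end{thm}

Thus every candidate remains a worse estimate than the zero vector. The updates push the candidates in irrelevant directions, and the contraction that balances this also erases their overlap with the true parameters.

Independent regressors arise in a system with $n$ white inputs and one lag, or in a switched FIR system with white input read every $n$ steps. The theorem does not treat overlapping regressors, or the variant in \cite{du} that updates with a randomly chosen stored sample.

One might instead let a single candidate accept samples through a gate that depends on the residual. Every nonnegative gate has a spurious attractor.

\begin{prop}\label{prop:gate}
Let $m\ge4$ equally likely parameters be the unit-length vertices of a regular simplex centered at $0$. Let $\phi\sim\N(0,I)$ be independent of $z$, and put $r=(w_z-v)^\top\phi$. For every bounded measurable $\psi\ge0$ that is not almost everywhere zero, $v=0$ is a linearly stable equilibrium of the mean update $\dot v=\E[\psi(r)\,r\phi]$.
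\end{prop}

We therefore use weights that change sign.

\section{Our Algorithm}\label{sec:alg}

The gradient in $v$ of $\cos(\omega r)$, where $r=y_t-v^\top\phi_t$, is proportional to the Kaczmarz direction $r\phi_t$ with the signed weight $\sin(\omega r)/(\omega r)$. Samples from distant subsystems cancel on average, so no sample has to be assigned. More generally, we use the characteristic function of the current epoch,
\begin{equation}\label{eq:chi}
\chi(\omega,\xi)=\Av_t\E\cos(\omega y_t-\xi^\top\phi_t)
=e^{-\omega^2\sigma^2/2}\Av_t\, g_t(\omega w_{z_t}-\xi),
\qquad g_t(x)=e^{-x^\top\Sigma_tx/2}.
\end{equation}

Algorithm \ref{alg:main} maintains $\Theta=(v_1,\dots,v_m,s)$ as an estimate of $\Theta^*=(w_1,\dots,w_m,\sigma^2)$. In an epoch of length $T$, put $\ell=\log(T/\delta)$, $L=\tau\lceil C\ell\rceil$ and $B=\lceil C\ell^3\rceil$. All other tuning parameters are constants, fixed in the appendices.

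\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
$\Theta\leftarrow0$\;
\For{each epoch $(T,2T]$ with $T\ge C_0\tau\ell^4$}{
Before the epoch, draw $NB$ of its blocks independently and uniformly\;
During the epoch, store the drawn blocks and accumulate $\widehat\G$ at $\Theta$\;
After the epoch, compute $\widetilde\Theta$ by Algorithm \ref{alg:search}\;
\eIf{$\|\widetilde\Theta-\Theta\|\le2r_0$ for some ordering of the vectors in $\widetilde\Theta$}{
$\Theta\leftarrow\Theta-\widehat\D^{-1}\widehat\G$\;}{
$\Theta\leftarrow\widetilde\Theta$\;}
}
\end{algorithm}

If an operation in an epoch is undefined, $\Theta$ is left unchanged.

\subsection{Answering Queries from Stored Blocks}

A \emph{query} $(\omega,\xi)$ asks for $\chi(\omega,\xi)$ and its gradient and Hessian in $\xi$. The \emph{statistic} of a block is
\[
\frac1n\sum_{t\in\text{block}}\cos(\omega y_t-\xi^\top\phi_t),
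\]
together with its gradient and Hessian. Each query is answered by averaging the statistics of the next $B$ draws, and hats denote the answers. At most $N$ queries are made in an epoch.

A draw is \emph{void}, and contributes zero, if fewer than $L$ steps separate it from an earlier draw or from the start of the epoch. Hessians are never formed. They are only multiplied by vectors, using the FFT.

\subsection{Finding the Subsystems}

Suppose that $\widetilde w_1,\dots,\widetilde w_{i-1}$ and a variance estimate $\widetilde s$ have been found. Algorithm \ref{alg:search} next climbs
\begin{equation}\label{eq:G}
G_i(v)=\chi(\omega_0,\omega_0v)
-e^{\widetilde s\,[(\omega_0+\omega_1)^2-\omega_0^2]/2}\sum_{l<i}\chi(\omega_0+\omega_1,\ \omega_0v+\omega_1\widetilde w_l).
\end{equation}
The high frequency $\omega_1$ isolates the contribution of a subsystem already found, which is then subtracted. For $i=1$ the sum is empty and $\widetilde s$ is not needed.

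\begin{algorithm}[ht]
\caption{Search}\label{alg:search}
\For{$i=1,\dots,m$}{
$v\leftarrow0$\;
\For(\tcp*[f]{climb}){at most $N_1$ rounds}{
Estimate the gradient $\widehat g$ and Hessian $\widehat H$ of $G_i$ at $v$ by queries\;
Find by power iteration a unit vector $a$ with $a^\top\widehat Ha\ge\lambda_{\max}(\widehat H)-\epsilon$\;
\lIf{$a^\top\widehat Ha<\lambda_0/2$}{leave this loop}
Choose the sign of $a$ so that $a^\top\widehat g\ge0$, and set $v\leftarrow v+ha$\;
}
\For(\tcp*[f]{polish}){$N_2$ rounds}{
$v\leftarrow v+\nabla_\xi\widehat\chi(\omega_3,\omega_3v)\big/\big(\kappa\,\omega_3\,\widehat\chi(\omega_3,\omega_3v)\big)$\;
}
$\widetilde w_i\leftarrow v$\;
\lIf{$i=1$}{$\widetilde s\leftarrow\frac{2}{3\omega_2^2}\log\big[\widehat\chi(\omega_2,\omega_2v)/\widehat\chi(2\omega_2,2\omega_2v)\big]$}
}
\Return $\widetilde\Theta=(\widetilde w_1,\dots,\widetilde w_m,\widetilde s)$\;
\end{algorithm}

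\subsection{Candidate Estimate Updates}

The search has constant accuracy. One Newton step per epoch makes the error tend to zero. For $k\in\{-1,0,1\}^m$, let $\bar k=\sum_jk_j$ and $|k|=\sum_j|k_j|$. With $V=(v_1,\dots,v_m)$, define
\begin{equation}\label{eq:J}
J(V,s)=\sum_{k}\big(-\tfrac12\big)^{|k|}e^{s\bar k^2/2}\,\chi\Big(\bar k,\sum_jk_jv_j\Big),
\qquad \G=(\nabla_VJ,\ J),
\end{equation}
and let $\D$ be the Jacobian of $\G$ in $(V,s)$.

The estimate $\widehat\G$ replaces $\chi$ and its gradient by empirical averages over the whole epoch. The estimate $\widehat\D$ uses $3^m$ queries at the current $\Theta$. The Newton system is solved by $\lceil C\ell\rceil$ gradient steps on its normal equations.

\section{Theoretical Results}\label{sec:theory}

Assumptions \ref{as:gauss}--\ref{as:visit} are in force throughout this section. We first control the statistical errors, then analyze the search and the Newton step, and finally combine them in Theorem \ref{thm:main}.

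\subsection{Preliminary Results}\label{sec:prelim}

\begin{lem}\label{lem:blocks}
(i) Let $X$ be the matrix whose rows are the regressors of a block. For an absolute constant $c_1$ and all $x\ge0$,
\[
P\big(\|X\|^2/n>c_1\kappa(\log(2n)+x)\big)\le e^{-x}.
\]
(ii) Let $L$ be a multiple of $\tau$ with $4^{L/\tau}\ge2\kappa$. Consider the data $(\phi_t,y_t)$ on $k$ time intervals separated by at least $L$ steps. Their joint law is within total variation $k\,2^{-L/\tau}\sqrt{n\kappa}$ of the product of the $k$ marginal laws.
\end{lem}

\begin{lem}\label{lem:queries}
Given constants $N$ and $\epsilon_0$, the constants in $L$, $B$ and $C_0$ can be chosen so that, in any epoch with $T\ge C_0\tau\ell^4$, each of the following holds with probability at least $1-\delta/(8T)$.
\begin{itemize}
\item[(i)] All values, gradients and Hessians returned for $N$ adaptively chosen queries have error at most $\epsilon_0$.
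\item[(ii)] At $3^m$ points $(\omega,\xi)$ chosen before the epoch, the whole-epoch averages for $\chi$ and $\nabla_\xi\chi$ have error at most $C\sqrt{\tau\ell^3/T}$.
\end{itemize}
\end{lem}

\subsection{Global Search Results}\label{sec:search}

The following lemma compares no two covariances with each other. This is why the order of the switching does not matter.

\begin{lem}[No Distant Local Maxima]\label{lem:landscape}
For $\omega>0$ and nonempty $S\subseteq[m]$, let
\[
F(v)=e^{-\omega^2\sigma^2/2}\Av_t\big[\one\{z_t\in S\}\,g_t(\omega(w_{z_t}-v))\big].
\]
If $\|v-w_j\|\ge\sqrt{2m\kappa}/\omega$ for all $j\in S$, then $\lambda_{\max}(\nabla^2F(v))\ge\omega^2\kappa F(v)$.
\end{lem}

\begin{lem}\label{lem:search}
For every constant $r_0\le1$ there are constant parameters for Algorithm \ref{alg:search}, and a constant $\epsilon_0$, with the following property. Suppose that $T\ge T_0$, all queries have error at most $\epsilon_0$, and all power iterations succeed. Then $\|\widetilde\Theta-\Theta^*\|\le r_0$ for some ordering of the subsystems.
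\end{lem}

\subsection{Global Convergence Results}\label{sec:global}

\begin{lem}\label{lem:newton}
There are constants $\Lambda$ and $r_0\le1/3$ with the following property, for $T\ge T_0$ and any ordering of the subsystems. If $\|\Theta-\Theta^*\|\le3r_0$ and $\|\widehat\D-\D(\Theta)\|\le1/(32\Lambda)$, then $\|\widehat\D^{-1}\|\le2\Lambda$ and
\[
\|\Theta-\widehat\D^{-1}\widehat\G-\Theta^*\|\le\tfrac18\|\Theta-\Theta^*\|+2\Lambda\|\widehat\G-\G(\Theta)\|.
\]
\end{lem}

In the cost bounds, real arithmetic, elementary functions and random draws each count as one operation.

\begin{thm}[Global Convergence]\label{thm:main}
Let Assumptions \ref{as:gauss}--\ref{as:visit} hold. Let $T_1$ be the smallest epoch length with $T_1\ge T_0$ and $T_1\ge C_0\tau\log^4(T_1/\delta)$. With probability at least $1-\delta$, there is one ordering of the subsystems such that the candidates of Algorithm \ref{alg:main} satisfy, at all times $t>2T_1$,
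\begin{equation}\label{eq:rate}
\max_j\|v_j-w_j\|\le\Big(\frac{4T_1}{t}\Big)^3+C\sqrt{\frac{\tau\log^3(t/\delta)}{t}} .
\end{equation}
Up to any time $t\ge n$, the algorithm stores at most $Cn\log^3(t/\delta)$ numbers and performs at most $Ct\log(t/\delta)$ operations in total.
\end{thm}

In particular, fix the constants and suppose that $\tau$ and $T_0$ are $O(n)$. Then accuracy $\varepsilon\le1$ takes $\widetilde O(n/\varepsilon^2)$ samples and operations.

\section{Discussions and Extensions}\label{sec:disc}

\subsection{Systems Covered by the Assumptions}

Every switched FIR system ($n_a=0$) with stationary unit white input satisfies Assumption \ref{as:cond} with $\kappa=1$ and $\tau=n$. In that case, least squares with known switching has error of order $\sigma\sqrt{n/t}$. At a fixed positive noise level, \eqref{eq:rate} matches this dependence on $n$ and $t$ up to logarithms.

For an autoregressive example, let the input and noise have equal variance. Suppose that the squared $H_\infty$ norms of the $m$ output-feedback polynomials sum to at most $1/4$, and those of the input polynomials sum to at most $1$. For every switching sequence, the map from $(\eta,u)$ to $(y,u)$ and its inverse then have bounded $\ell^2$ gain. Hence, after rescaling, $\kappa=O(1)$ for a system started in the remote past. The same small-gain argument with weights $(3/2)^{t/n}$ gives $\tau=O(n)$.

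\subsection{Independent Regressors}

The accuracy proof uses the dynamics only through Lemma \ref{lem:blocks}. For independent $\N(0,I)$ regressors, part (i) is the standard norm bound for a Gaussian matrix and part (ii) is trivial. So \eqref{eq:rate} holds with $\tau=n$, although a stored block now takes order $n^2$ numbers.

In the example of Theorem \ref{thm:trap}, Assumption \ref{as:visit} holds with $\pmin=1/(2m)$ and $T_0=n$, except with exponentially small probability. On the same data, signed weights therefore need $\widetilde O(n)$ samples, while the two-step methods of that theorem need $e^{\Omega(n)}$.

\section{Conclusions}

Under Assumptions \ref{as:gauss}--\ref{as:visit}, with a fixed number of subsystems and $\tau,T_0=O(n)$, a SARX system can be identified online and without initialization at a cost nearly linear in its order. Residual-based Kaczmarz methods, in contrast, can need exponential time on independent Gaussian data. We report no simulations. Several questions remain.
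\begin{itemize}
\item Our constants are exponential in a polynomial of $m$, $\kappa$, $R$ and $1/\Delta$. For independent isotropic data, much better dependence on $m$ is possible \cite{cls,dk,cao}.
\item The proof needs Gaussian signals and switching that is independent of them. It does not cover state-dependent switching.
\item We do not determine the smallest $m$ for which the trap of Theorem \ref{thm:trap} appears, or whether it persists for overlapping regressors.
\end{itemize}

\appendix

\section{Proofs for the Negative Results in Section \ref{sec:drawbacks}}

The notation in this appendix is local to it.

\subsection{Proof for Theorem \ref{thm:trap}}

We reduce the algorithm to a differential equation that does not depend on $n$. We then show that its solution tends to a stable equilibrium at which all candidates are orthogonal to all true parameters.

\paragraph{Step 1: The differential equation.}
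Let $U\in\R^{m\times n}$ have the candidates as rows. Put $K=UU^\top$, $q_l=Ue_l$ and $Q=[q_1,\dots,q_{m/2}]$. For a sample $(\phi,y)$, let
\[
r=U\phi-y\one,\qquad \Ls(r)=\tfrac12\min_ir_i^2,\qquad d=\nabla\Ls(r).
\]
Almost surely $d$ has one nonzero coordinate, and $\Ls=\frac12\sum_id_i^2$. The update is $U\leftarrow U-d\phi^\top/\|\phi\|^2$. So the increments of $K$ and $q_l$ are $\|\phi\|^{-2}$ times
\begin{equation}\label{eq:incr}
dd^\top-d(U\phi)^\top-(U\phi)d^\top\qquad\text{and}\qquad -d\,e_l^\top\phi .
\end{equation}
Let $\mathcal V(K,Q)$ be the mean of \eqref{eq:incr}. It does not depend on $n$. It is smooth where $K\succ QQ^\top$, since it is an integral against a nondegenerate Gaussian density. The set of parameters is symmetric under negation, so the $K$-component of $\mathcal V$ is even in $Q$ and the $Q$-component is odd. Hence $\{Q=0\}$ is invariant under the flow of $\mathcal V$, and the Jacobian there is block diagonal.

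Expectations of derivatives below are defined by integrating by parts against the Gaussian density. For $r\sim\N(0,\Gamma)$, put
\[
M(\Gamma)=\E\nabla^2\Ls(r),\qquad D(\Gamma)=\E[dd^\top].
\]
The matrix $D$ is diagonal. We use two standard Gaussian identities. First, $\E[d\,\zeta]=M\operatorname{Cov}(r,\zeta)$ when $(r,\zeta)$ is centered Gaussian. Second, differentiating an expectation with respect to $\Gamma$ in a direction $\Xi$ inserts $\frac12\sum_{i,k}\Xi_{ik}\partial_i\partial_k$ under the expectation. We write $M'[\Xi]$ and $D'[\Xi]$ for these derivatives.

On $\{Q=0\}$ we have $\Gamma=K+\one\one^\top$ and
\begin{equation}\label{eq:K}
\dot K=D-MK-KM .
\end{equation}
For general $Q$ and active parameter $\pm e_j$, the covariance of $r$ is $K+\one\one^\top\mp(q_j\one^\top+\one q_j^\top)$, and $\operatorname{Cov}(r,e_l^\top\phi)=q_l\mp\delta_{jl}\one$. To first order in $Q$, therefore,
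\begin{equation}\label{eq:q}
\dot q_l=-Mq_l-\tfrac2mM'[q_l\one^\top+\one q_l^\top]\one
=-\big(M+\tfrac4mM'[\one\one^\top]\big)q_l .
\end{equation}
The last equality uses the symmetry of the tensor $\E\nabla^4\Ls$.

\paragraph{Step 2: Asymptotics in $m$.}
Let $\Gamma=bI+a\one\one^\top$ with $b>2a>0$. Write $r_i=x_i-Y$, where $Y\sim\N(0,a)$ and the $x_i\sim\N(0,b)$ are independent. Let $f$ be the density of $x_i$, and let $H_j=(-1)^jf^{(j)}/f$ be its Hermite polynomials. Put
\[
Z=\tfrac12\E f(Y)^{-2}<\infty,\qquad s=\frac{ab}{b-2a}.
\]
Reweighting the law of $Y$ by $f^{-2}$ gives $\N(0,s)$. We write $\langle\cdot\rangle$ for expectation under this law.

We claim that, for fixed $j_1\ge0$ and $j_2,\dots,j_k\ge1$,
\begin{equation}\label{eq:asym}
m^{k+2}\,\E\big[\partial_1^{j_1}\cdots\partial_k^{j_k}(d_1^2)\big]
\longrightarrow(-1)^{k-1}\frac{(k+1)!}{2}\,Z\,\langle H_{j_1}\cdots H_{j_k}\rangle
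\end{equation}
as $m\to\infty$, locally uniformly in $(a,b)$.

The expectation equals $\E[d_1^2\prod_{i\le k}H_{j_i}(x_i)]$. Put $\varrho=|x_1-Y|$, $\mathcal I=[Y-\varrho,Y+\varrho]$ and $u=\int_{\mathcal I}f$. Given $Y$, the variable $u$ is uniform on $[0,1]$. Candidate $1$ is chosen exactly when no other $x_i$ lies in $\mathcal I$. Since $\int H_jf=0$ for $j\ge1$, the expectation is
\[
\E\Big[\varrho^2H_{j_1}(x_1)(1-u)^{m-k}\prod_{i=2}^k\Big(-\int_{\mathcal I}H_{j_i}f\Big)\Big].
\]
If $\varrho>|Y|+1$, then $u\ge\int_{-1}^1f$, so this event contributes an amount exponentially small in $m$.

If $\varrho\le|Y|+1$, consider the half of $\mathcal I$ that extends from $Y$ towards the origin. On it $f\ge\min(f(Y),f(1))$, so $u\ge\varrho f(Y)f(1)/f(0)$. The integrand is thus bounded by a polynomial in $|Y|$ times $f(Y)^{-2}u^{k+1}(1-u)^{m-k}$. The factor depending on $Y$ is integrable because $b>2a$.

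As $u\to0$ we have $\varrho\sim u/(2f(Y))$ and $u^{-1}\int_{\mathcal I}H_jf\to H_j(Y)$. Substituting $u=x/m$ and using $\int_0^\infty x^{k+1}e^{-x}dx=(k+1)!$, dominated convergence gives \eqref{eq:asym}. The argument also applies along any convergent sequence of pairs $(a,b)$, which gives local uniformity.

From \eqref{eq:asym} and $\Ls=\frac12\sum_id_i^2$ we obtain a \emph{counting rule}. The mean of a fixed-order derivative of $\Ls$ involving $k$ distinct indices is $O(m^{-2-k})$. The same holds for $d_i^2$, with $i$ counted among the indices. Summing over a further index does not change the order, because a new index has at most $m$ values and costs a factor $1/m$.

Write $\Pi=\one\one^\top/m$ and $m^3M=\mu_0I+\mu_1\Pi$. The coefficients in \eqref{eq:asym} for $k=1,2,3$ are $Z,-3Z,12Z$. Hence, for $j\ge1$,
\begin{equation}\label{eq:lim1}
m^3\E\partial_1^j\Ls\to\tfrac12(1-3)Z\langle H_j\rangle=-Z\langle H_j\rangle,
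\qquad m^4\E\partial_1\partial_2\Ls\to\tfrac12(-6+12)Z\langle H_1^2\rangle .
\end{equation}
We have $\langle H_1^2\rangle=s/b^2$, $\langle H_2\rangle=(s-b)/b^2$ and $\langle H_4\rangle=3(s-b)^2/b^4$. Therefore
\begin{equation}\label{eq:lim2}
m^3D_{11}\to Z,\qquad \mu_0\to Z(b-s)/b^2,\qquad \mu_1\to3Zs/b^2 .
\end{equation}
By the counting rule, the first and second derivatives of these three quantities in $(a,b)$ are locally bounded uniformly in $m$. So \eqref{eq:lim2} holds locally in $C^1$.

\paragraph{Step 3: The equilibrium.}
By permutation symmetry, the matrices $K=b(I-\Pi)+\lambda\Pi$ form an invariant family for \eqref{eq:K}. For them $a=1+(\lambda-b)/m$. After multiplying the vector field by $m^3$, equation \eqref{eq:K} reads
\[
\dot b=m^3D_{11}-2b\mu_0,\qquad \dot\lambda=m^3D_{11}-2\lambda(\mu_0+\mu_1).
\]
On $\{b>2,\lambda>0\}$, this converges locally in $C^1$ to
\begin{equation}\label{eq:limit}
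\dot b=Z\,\frac{4-b}{b-2},\qquad \dot\lambda=Z\Big(1-\frac{2\lambda}{b-2}\Big),
\end{equation}
where $Z>0$ is evaluated at $(1,b)$. The point $(b,\lambda)=(4,1)$ is a hyperbolic sink of \eqref{eq:limit} that attracts the whole region. A hyperbolic sink, and membership of a given point in its basin, persist under small $C^1$ perturbations. So for large $m$ the solution from $(K,Q)=(b_0I,0)$ tends to an equilibrium $(K_*,0)$ with $(b,\lambda)=(4,1)+o(1)$. Along this solution $K\succ0$, and $K_{ii}\ge2$ for all $i$.

\paragraph{Step 4: Stability in all directions.}
At the equilibrium $s\to2$, so $\mu_0\to Z/8$ and $\mu_1\to3Z/8$. The counting rule gives $\|m^3M'[\one\one^\top]\|=O(1)$. Hence \eqref{eq:q} is stable for large $m$.

The Jacobian of \eqref{eq:K}, multiplied by $m^3$, acts on symmetric matrices by
\[
\mathcal J\Xi=m^3\big(D'[\Xi]-M\Xi-\Xi M-M'[\Xi]K_*-K_*M'[\Xi]\big).
\]
We use the norm $\|\Xi\|_*=\max(\max_i|\Xi_{ii}|,\ \sqrt m\max_{i\ne k}|\Xi_{ik}|)$.

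Both $K_*$ and $m^3M$ have diagonal entries $O(1)$ and off-diagonal entries $O(1/m)$. If all entries of $\Xi$ are at most $\theta$ in size, the counting rule shows that $m^3M'[\Xi]$ and $m^3D'[\Xi]$ have diagonal entries $O(\theta)$ and off-diagonal entries $O(\theta/m)$. Consequently, up to an operator of $\|\cdot\|_*$-norm $O(m^{-1/2})$, the map $\mathcal J$ is the direct sum of the following two blocks.

\emph{Off-diagonal matrices.} The block is $-2\mu_0I-\mu_1\mathcal P$, where $\mathcal P\Xi$ is the off-diagonal part of $\Pi\Xi+\Xi\Pi$. The space splits into matrices with zero row sums, matrices with entries $x_i+x_k$ where $\sum_ix_i=0$, and matrices with constant entries. On these, $\mathcal P$ acts as $0$, $1-2/m$ and $2-2/m$. The eigenvalues of the block therefore tend to $-Z/4$, $-5Z/8$ and $-Z$. Its spectral projections are bounded uniformly in $m$, since they are quadratics in $\mathcal P$ with bounded coefficients and $\mathcal P$ has norm at most $2$.

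\emph{Diagonal matrices.} The block commutes with permutations, so it acts on the vector of diagonal entries as $\theta_1(I-\Pi)+\theta_2\Pi$. These projections are also uniformly bounded. Taking $\Xi=\operatorname{diag}(1,-1,0,\dots,0)$ and using \eqref{eq:asym} and \eqref{eq:lim1},
\[
\theta_1=m^3\big(\tfrac12\E\partial_1^2(d_1^2)-2M_{11}-b\,\E\partial_1^4\Ls\big)+o(1)
\to Z\big(-\tfrac1{16}-\tfrac14+\tfrac3{16}\big)=-\tfrac Z8 .
\]
Taking $\Xi=I$ shows that $\theta_2$ tends to the derivative of $Z(4-b)/(b-2)$ at $b=4$, which is $-Z/2$.

The resolvent of the direct sum is thus bounded on the closed right half-plane, uniformly for large $m$. A perturbation of norm $O(m^{-1/2})$ cannot create an eigenvalue there. So $(K_*,0)$ is linearly stable for all large even $m$.

\paragraph{Step 5: Return to the algorithm.}
Fix such an $m$. In the increments of $(K,Q)$, replace $\|\phi\|^2$ by $\max(\|\phi\|^2,n/2)$. This changes a step with probability $e^{-\Omega(n)}$. While $(K,Q)$ stays in a compact subset of $\{K\succ QQ^\top\}$, the modified increments multiplied by $n$ have uniformly subexponential conditional tails. Their conditional mean is $\mathcal V(K,Q)+O(n^{-1/2})$, by Cauchy--Schwarz.

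Bernstein's martingale inequality and Gronwall's inequality now give the usual conclusion. For any fixed horizon $S$ and tolerance, the process follows the flow of $\mathcal V$ within that tolerance for $Sn$ steps, except with probability $e^{-\Omega(n)}$.

The initial state lies in any fixed neighborhood of $(b_0I,0)$, except with probability $e^{-\Omega(n)}$. By Step 3, the process then reaches a small ball around $(K_*,0)$. By Step 4, there is a horizon at which the flow maps this ball into the ball of half the radius, staying near the equilibrium meanwhile. So each further stretch of this length returns the process to the ball, except with probability $e^{-\Omega(n)}$.

A union bound shows that, for small $c>0$, with probability at least $1-e^{-cn}$ we have $K_{ii}>1$ and $|Q_{il}|<1/2$ up to time $e^{cn}$. Then $\|v_i\mp e_l\|^2=K_{ii}+1\mp2Q_{il}>1$.

Finally, the score \eqref{eq:robust} is at least $\bar r_i$, with equality when $\bar r_i\le2\nu/\alpha$. So the two rules agree whenever $\min_i\bar r_i\le2\nu/\alpha$. While the candidates are bounded, this fails with probability $e^{-\Omega(n)}$ per step. Decreasing $c$ completes the proof. \qed

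\subsection{Proof for Proposition \ref{prop:gate}}

The mean update is $\frac1m\sum_jk(\|w_j-v\|)(w_j-v)$, where $k(s)=\E[\psi(sx)x^2]$ with $x\sim\N(0,1)$. The function
\[
s^3k(s)=\frac1{\sqrt{2\pi}}\int\psi(r)\,r^2e^{-r^2/(2s^2)}\,dr
\]
is positive and has positive derivative. Hence $k'(1)>-3k(1)$.

The update vanishes at $0$. We have $\frac1m\sum_jw_jw_j^\top=P/(m-1)$, where $P$ projects onto the span of the simplex. So the Jacobian at $0$ is $-k(1)I-k'(1)P/(m-1)$, which is negative definite when $m\ge4$. \qed

\section{Proofs for Preliminary Results in Section \ref{sec:prelim}}

\subsection{Proof for Lemma \ref{lem:blocks}}

(i) Split $X=[X^y\ X^u]$ into output and input columns, omitting an empty part. Cut $X^y$ into at most $2n/n_a$ groups of at most $n_a$ consecutive rows. Each group is Toeplitz. It is therefore a submatrix of a circulant of size $2n_a$, generated by its distinct entries padded with zeros.

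Each of these entries occurs in the first or the last row of the group, and both rows have covariance at most $\kappa I$. So each eigenvalue of the circulant is a complex linear form in centered Gaussians, with second moment at most $4\kappa n_a$. There are at most $4n$ such eigenvalues in all, and $\|X^y\|^2$ is at most $2n/n_a$ times their largest squared modulus. A Gaussian tail bound and a union bound control $X^y$. The same argument applies to $X^u$.

(ii) Suppose that an interval ends at time $b$, and put $A=A_{z_{b+L}}\cdots A_{z_{b+1}}$, so that $\|A\|\le2^{-L/\tau}$. Given the initial state and all inputs and noises up to time $b$,
\[
\phi_{b+1+L}\sim\N(A\phi_{b+1},\Gamma),\qquad \Gamma=\Sigma_{b+1+L}-A\Sigma_{b+1}A^\top\succeq I/2 .
\]
Two Gaussians with covariance $\Gamma$ and mean difference $x$ have total variation distance at most $\frac12\|\Gamma^{-1/2}x\|$. Compare $\phi_{b+1}$ with an independent copy $\phi'$. The expected distance between the conditional and unconditional laws of $\phi_{b+1+L}$ is at most
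\[
2^{-1/2}\|A\|\,\E\|\phi_{b+1}-\phi'\|\le2^{-L/\tau}\sqrt{n\kappa}.
\]
All data from time $b+1+L$ on are functions of $\phi_{b+1+L}$ and of fresh independent variables. Separating the intervals one at a time, as in \cite{yu}, proves the claim. \qed

\subsection{Proof for Lemma \ref{lem:queries}}

We use the matrix Azuma inequality \cite[Theorem 7.1]{tropp}. If $Y_1,\dots,Y_k$ are symmetric $d\times d$ martingale differences of norm at most $a$, then
\[
P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2d\,e^{-x^2/(8ka^2)}.
\]
It applies to vectors in $\R^n$, with $d=n+1$, by symmetric dilation. Choose the constant in $L$ so that the error in Lemma \ref{lem:blocks}(ii) is at most $\delta/(100T)$ for up to $T$ intervals.

At any point $(\omega,\xi)$, the value, gradient and Hessian in a block statistic have norms at most $1$, $\|X\|/\sqrt n$ and $\|X\|^2/n$. For the analysis, set the statistic to zero when $\|X\|^2/n>11c_1\kappa\ell$. Since $\ell\ge\log(2n)$, Lemma \ref{lem:blocks}(i) bounds the probability of this by $(\delta/T)^{10}$. So the truncation affects no block of the epoch, except with probability at most $\delta/(100T)$. By Cauchy--Schwarz, it changes each mean by at most $C/T$.

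(i) Given the draws, the nonvoid blocks and the data before the epoch are separated by at least $L$ steps. By Lemma \ref{lem:blocks}(ii), we may treat them as independent with their true marginal laws. Reveal the draws and their data one at a time. Each query is determined before its own draws are revealed.

The mean statistic of a uniformly chosen block is exactly $(\chi,\nabla_\xi\chi,\nabla_\xi^2\chi)$. For any particular block, each of the three means has norm at most $\kappa$. Given the past, the next draw is void with probability at most $5NBL/T$. Its conditional mean therefore differs from the exact answer by at most $5\kappa NBL/T+C/T$.

By matrix Azuma, all the averages are within $C\ell\sqrt{\ell/B}$ of their averaged conditional means, except with probability $\delta/(100T)$. Choose the constant in $B$ to make this at most $\epsilon_0/2$. Then choose $C_0$ to make the bias at most $\epsilon_0/2$.

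(ii) Cut the epoch into consecutive segments of whole blocks, each of length between $L$ and $2L$, except that the last may be shorter. After truncation, each segment contributes at most $C\sqrt\ell\,L/T$ to the value and the gradient. Bound the first segment and its mean by this amount.

Among the remaining segments, the odd ones and the data before the epoch may be treated as independent, by Lemma \ref{lem:blocks}(ii). The same is true of the even ones. Matrix Azuma, applied to each family, bounds the error by $C\ell\sqrt{L/T}\le C\sqrt{\tau\ell^3/T}$ with the stated probability. \qed

\section{Proofs for Global Search Results in Section \ref{sec:search}}

We use two bounds on the Gaussians in \eqref{eq:chi}:
\begin{equation}\label{eq:gbounds}
\|\nabla^jg_t(x)\|\le2\kappa^{j/2}\quad(0\le j\le3),\qquad
\|\nabla^jg_t(x)\|\le2\kappa\,e^{-\|x\|^2/4}\quad(j=1,2).
\end{equation}
The first follows by differentiating $g_t(x)=\E\cos(\phi_t^\top x)$. For the second, put $q=x^\top\Sigma_tx\ge\|x\|^2$. Both derivatives have norm at most $\kappa(1+q)e^{-q/2}\le2\kappa e^{-q/4}$.

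\subsection{Proof for Lemma \ref{lem:landscape}}

Let $P$ be the orthogonal projector onto the span of $\{w_j-v:j\in S\}$. Its rank is at most $m$. Fix $t$ with $z_t\in S$ and put $e=w_{z_t}-v$. The Hessian of $g_t(\omega e)$ in $v$ is
\[
\omega^2g_t(\omega e)\big(\omega^2\Sigma_tee^\top\Sigma_t-\Sigma_t\big).
\]
Since $Pe=e$, we have $\|P\Sigma_te\|\ge e^\top\Sigma_te/\|e\|\ge\|e\|$. Also $\tr(P\Sigma_t)\le m\kappa$. The trace of this Hessian against $P$ is therefore at least
\[
\omega^2g_t(\omega e)\big(\omega^2\|e\|^2-m\kappa\big)\ge\omega^2m\kappa\,g_t(\omega e).
\]
The projector is the same for every $t$, so averaging gives $\tr(P\nabla^2F(v))\ge\omega^2m\kappa F(v)$. Dividing by the rank of $P$ proves the claim. \qed

\subsection{Proof for Lemma \ref{lem:search}}

\paragraph{Parameters.} Set
\begin{gather*}
\rho_0=\frac{\Delta}{4\sqrt\kappa},\qquad \omega_0=\frac{\sqrt{2m\kappa}}{\rho_0},\qquad
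F_0=\pmin e^{-\omega_0^2(1+\kappa)R^2/2},\qquad \lambda_0=\omega_0^2\kappa F_0,\\
L_3=2\omega_0^3\kappa^{3/2},\qquad h=\frac{\lambda_0}{4L_3},\qquad \epsilon=\frac{h\lambda_0}{24},\qquad
R_1=2R+\frac{\sqrt{2\log(1/F_0)}}{\omega_0}.
\end{gather*}
Note that $\omega_0\ge1$ and $h\le1$. Then choose, in this order:
\begin{itemize}
\item[(a)] $\omega_1\ge2\omega_0R_1/\Delta$ with $2m\kappa\omega_0^2\,e^{-(\omega_1\Delta/2-\omega_0R_1)^2/4}\le\epsilon/4$;
\item[(b)] $\varsigma\le r_0/2$ with $2m\kappa\omega_0^2\,(e^{\varsigma(\omega_0+\omega_1)^2/2}-1)\le\epsilon/4$;
\item[(c)] $\omega_2\ge1$ with $e^{-\omega_2^2\Delta^2/8}/\pmin\le\varsigma/4$;
\item[(d)] $\rho\le\min(\rho_0,r_0/(2\sqrt m))$ with $2\kappa^{3/2}\omega_0^2\omega_1\rho\le\epsilon/4$ and $2\omega_2^2\kappa\rho^2\le\varsigma/4$;
\item[(e)] $\omega_3\ge1$ with $2R\,e^{-\omega_3^2\Delta^2/4}/\pmin\le\rho/(4\kappa)$.
\end{itemize}
Take each frequency as small, and each tolerance as large, as allowed. The squared frequencies are then polynomially bounded in $m,\kappa,R,1/\Delta,\log(1/\pmin)$. So all these parameters, and the exponential factors they produce below, are constants.

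Put $N_1=\lceil1/(h\epsilon)\rceil+1$ and $N_2=\lceil\kappa\log(2\rho_0/\rho)\rceil$. The constant $\epsilon_0$ is chosen last, small enough for its three uses below.

We prove by induction that, after relabeling the subsystems, $\|\widetilde w_l-w_l\|\le\rho$ for every estimate found, and $|\widetilde s-\sigma^2|\le\varsigma$. This gives $\|\widetilde\Theta-\Theta^*\|\le\sqrt m\rho+\varsigma\le r_0$. At stage $i$, let $F$ be the function of Lemma \ref{lem:landscape} with $\omega=\omega_0$ and $S=\{i,\dots,m\}$.

\paragraph{Removing the subsystems already found.}
We claim that, whenever $F(v)\ge F_0$,
\begin{equation}\label{eq:defl}
\|\widehat g-\nabla F(v)\|\le\epsilon,\qquad\|\widehat H-\nabla^2F(v)\|\le\epsilon .
\end{equation}
Such a $v$ is within $\sqrt{2\log(1/F_0)}/\omega_0$ of some $w_j$, and hence within $R_1$ of all of them. If $\widetilde s$ were exactly $\sigma^2$, then \eqref{eq:chi} and \eqref{eq:G} would give
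\[
G_i(v)=e^{-\omega_0^2\sigma^2/2}\Av_t\Big[g_t\big(\omega_0(w_{z_t}-v)\big)
-\sum_{l<i}g_t\big(\omega_0(w_{z_t}-v)+\omega_1(w_{z_t}-\widetilde w_l)\big)\Big].
\]
There are four sources of error in the first two derivatives.
\begin{itemize}
\item A subtracted term with $l\ne z_t$ has an argument of norm at least $\omega_1\Delta/2-\omega_0R_1$. By \eqref{eq:gbounds} and (a), these terms contribute at most $\epsilon/4$.
\item A subtracted term with $l=z_t$ cancels the first term up to a shift of size at most $\omega_1\rho$. By \eqref{eq:gbounds} and (d), these differences contribute at most $\epsilon/4$. What remains is $F$.
\item By (b), using $\widetilde s$ in place of $\sigma^2$ contributes at most $\epsilon/4$.
\item The query errors contribute at most $C\epsilon_0\le\epsilon/4$.
\end{itemize}
This proves \eqref{eq:defl}.

\paragraph{Climbing.}
Assumptions \ref{as:cond}--\ref{as:visit} give $F(0)\ge F_0$. Suppose that $F(v)\ge F_0$ and a step is taken. By \eqref{eq:defl}, $a^\top\nabla F(v)\ge-\epsilon$ and $a^\top\nabla^2F(v)a\ge\lambda_0/4$. The third derivative of $F$ is bounded by $L_3$, so
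\[
F(v+ha)-F(v)\ge-h\epsilon+\frac{h^2\lambda_0}{8}-\frac{L_3h^3}{6}=h\epsilon .
\]
Thus $F\ge F_0$ throughout. Since $F\le1$, the exit test is met within $N_1$ rounds. At that point
\[
\lambda_{\max}(\nabla^2F(v))<\lambda_0/2+2\epsilon<\lambda_0\le\omega_0^2\kappa F(v).
\]
By Lemma \ref{lem:landscape}, $v$ is within $\rho_0$ of a subsystem in $S$. Relabel that subsystem as $i$.

\paragraph{Polishing.}
With exact answers, a polishing step is
\[
v^+=v+\kappa^{-1}\sum_t\alpha_t\Sigma_t(w_{z_t}-v),
\]
where the weights $\alpha_t$ are proportional to $g_t(\omega_3(w_{z_t}-v))$ and sum to one. Hence
\[
v^+-w_i=\Big(I-\kappa^{-1}\sum_t\alpha_t\Sigma_t\Big)(v-w_i)+\kappa^{-1}\sum_{t:z_t\ne i}\alpha_t\Sigma_t(w_{z_t}-w_i).
\]
Suppose that $\|v-w_i\|\le\rho_0$. Then $(w_{z_t}-v)^\top\Sigma_t(w_{z_t}-v)$ is at most $\Delta^2/16$ when $z_t=i$, and at least $9\Delta^2/16$ otherwise. So the other subsystems have total weight at most $e^{-\omega_3^2\Delta^2/4}/\pmin$. By (e), the last term in the display has norm at most $\rho/(4\kappa)$.

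The denominator $\chi(\omega_3,\omega_3v)$ is at least the constant $\pmin e^{-\omega_3^2(R^2+1)/2}$. For small $\epsilon_0$, the query errors therefore move the step by at most $\rho/(4\kappa)$. The actual step satisfies
\[
\|v^+-w_i\|\le(1-1/\kappa)\|v-w_i\|+\rho/(2\kappa).
\]
The iterates remain within $\rho_0$ of $w_i$, and after $N_2$ rounds they are within $\rho$.

\paragraph{The noise variance.}
Let $p_1\ge\pmin$ be the share of subsystem $1$ in the epoch. By \eqref{eq:chi},
\[
\chi(\omega,\omega\widetilde w_1)=p_1e^{-\omega^2\sigma^2/2}\vartheta(\omega),\qquad
e^{-\omega^2\kappa\rho^2/2}\le\vartheta(\omega)\le1+e^{-\omega^2\Delta^2/8}/\pmin .
\]
With exact answers, $\widetilde s-\sigma^2=\frac{2}{3\omega_2^2}\log[\vartheta(\omega_2)/\vartheta(2\omega_2)]$. By (c) and (d), this is at most $\varsigma/2$ in size. Both queried values are bounded below by a constant, so for small $\epsilon_0$ the query errors add at most $\varsigma/2$. This completes the induction. \qed

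\section{Proofs for Global Convergence in Section \ref{sec:global}}

\subsection{Proof for Lemma \ref{lem:newton}}

We have $1-\cos x=\sum_{k\in\{-1,0,1\}}(-\frac12)^{|k|}e^{\mathrm ikx}$. Multiplying $m$ such identities and using \eqref{eq:chi} gives
\[
J(V,\sigma^2)=\Av_t\E\prod_{j=1}^m\big(1-\cos(\phi_t^\top(w_{z_t}-v_j))\big).
\]
At $\Theta^*$, the factor with $j=z_t$ vanishes to second order. Hence $\G(\Theta^*)=0$, and $\D(\Theta^*)$ is block upper triangular with diagonal blocks $\nabla_V^2J$ and $\partial_sJ$.

Put $P_t=\prod_{j\ne z_t}(1-\cos(\phi_t^\top(w_{z_t}-w_j)))$. At $\Theta^*$, the matrix $\nabla_V^2J$ is itself block diagonal, and
\[
\nabla^2_{v_j}J=\Av_t\big[\one\{z_t=j\}\,\E[P_t\,\phi_t\phi_t^\top]\big],
\qquad \partial_sJ=-\tfrac12\Av_t\E P_t .
\]
For the second formula, note that $\partial_s$ multiplies the term $k$ of \eqref{eq:J} by $\bar k^2/2$. This is the effect of adding a common shift $x$ to all $m$ angles and applying $-\frac12\partial_x^2$ at $x=0$.

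Each angle in $P_t$ is Gaussian with standard deviation at least $\Delta$. Its density modulo $2\pi$ is at most $\frac1{2\pi}+\frac1{\sqrt{2\pi}\Delta}\le1/\Delta$. So it lies within $\Delta/(4m)$ of $2\pi\mathbb Z$ with probability at most $1/(2m)$. For a unit vector $a$, we also have $P(|a^\top\phi_t|\le1/4)\le1/4$. Thus, with probability at least $1/4$,
\[
(a^\top\phi_t)^2\ge\tfrac1{16}\qquad\text{and}\qquad P_t\ge\big(\Delta^2/(48m^2)\big)^{m-1}.
\]
By Assumption \ref{as:visit}, both $\lambda_{\min}(\nabla_V^2J)$ and $|\partial_sJ|$ are bounded below by a constant at $\Theta^*$.

By \eqref{eq:gbounds}, on the unit ball around $\Theta^*$ the map $\D$ is bounded by a constant and is Lipschitz with a constant $L_J$. So $\|\D(\Theta^*)^{-1}\|\le\Lambda$ for a constant $\Lambda$. Choose $r_0\le1/3$ with $3r_0L_J\le1/(32\Lambda)$.

The hypotheses give $\|\widehat\D-\D(\Theta^*)\|\le1/(16\Lambda)$, and hence $\|\widehat\D^{-1}\|\le2\Lambda$. Put $e=\Theta-\Theta^*$. Taylor's theorem gives $\|\widehat\D e-\G(\Theta)\|\le\|e\|/(16\Lambda)$. The claim follows from
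\[
\Theta-\widehat\D^{-1}\widehat\G-\Theta^*=\widehat\D^{-1}\big(\widehat\D e-\G(\Theta)\big)-\widehat\D^{-1}\big(\widehat\G-\G(\Theta)\big).
\]
\qed

\subsection{Proof for Theorem \ref{thm:main}}

Take $\Lambda$ and $r_0$ from Lemma \ref{lem:newton}, and then the search parameters and $\epsilon_0$ from Lemma \ref{lem:search}. Decrease $\epsilon_0$ so that query errors of this size give $\|\widehat\D-\D(\Theta)\|\le1/(32\Lambda)$ whenever $|s-\sigma^2|\le1$. An epoch makes at most $N=m(mN_1+N_2)+2+3^m$ queries. Choose $L$, $B$ and $C_0$ by Lemma \ref{lem:queries}.

For a symmetric matrix $H$ with $\|H\|\le a$, power iteration on $H+aI$ from a random start finds a Rayleigh quotient within $\epsilon$ of the largest in $O((a/\epsilon)\log(n/\delta'))$ steps, except with probability $\delta'$ \cite{kw}. By \eqref{eq:gbounds} and \eqref{eq:defl}, we may take $a$ to be a constant. So with $C\ell$ steps each, the power iterations add at most $\delta/(8T)$ to the failure probability of an epoch.

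For large $C_0$, every epoch with $T\ge T_1$ passes the length test of Algorithm \ref{alg:main}. The failure probabilities over all these epochs sum to at most $\sum_T3\delta/(8T)<\delta$. Assume that no failure occurs.

\paragraph{Accuracy.}
Under the hypotheses of Lemma \ref{lem:newton}, the Newton system has constant condition number, so $C\ell$ gradient steps solve it to accuracy $1/T$. By Lemmas \ref{lem:queries}(ii) and \ref{lem:newton}, a Newton step then changes an error $d\le3r_0$ into an error at most
\[
d/8+\gamma_T,\qquad \gamma_T=C\sqrt{\tau\ell^3/T}.
\]
Enlarge $C_0$ so that $\gamma_T\le r_0/2$ for all $T\ge T_1$.

In the epoch of length $T_1$, Lemma \ref{lem:search} gives $\|\widetilde\Theta-\Theta^*\|\le r_0$ in some ordering. If the algorithm resets $\Theta$, the new error is at most $r_0$. Otherwise the old error was at most $3r_0$ in some ordering, and the new error is at most $3r_0/8+r_0/2\le r_0$. Fix the resulting ordering.

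In each later epoch, $\Theta$ and a reordering of $\widetilde\Theta$ are both within $r_0$ of $\Theta^*$. So the algorithm takes the Newton step, and the error stays at most $r_0$. Since $\gamma_{T/2}\le\sqrt2\,\gamma_T$, iterating the recursion bounds the error after the epoch of length $T$ by
\[
r_0(T_1/T)^3+\gamma_T\sum_{i\ge0}(\sqrt2/8)^i\le(T_1/T)^3+2\gamma_T .
\]
This estimate is the one in use for $2T<t\le4T$, which proves \eqref{eq:rate}.

\paragraph{Cost.}
Because of the shift structure, a block is described by at most $4n$ inputs and outputs. The stored blocks and the accumulators for $\widehat\G$ therefore take $Cn\ell^3$ numbers.

Multiplying a vector by a block matrix or its transpose takes $O(n\log(2n))$ operations with the FFT. So accumulating $\widehat\G$ over an epoch costs $CT\log(2n)$. One Hessian-vector product costs $CBn\log(2n)\le Cn\ell^4$. The search and the Newton step use $C\ell$ such products, for a total of $Cn\ell^5\le CT\ell$. Detecting void draws with a search tree costs no more.

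All loops have fixed maximal lengths, so these bounds hold on every sample path. Summing over the epochs up to time $t$ gives at most $Ct\log(t/\delta)$ operations. \qed

\end{document}
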